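# Nearly Optimal Neuron Counts for Arbitrary-Accuracy Approximation in Sobolev Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the least number of neurons with which a network of fixed size can approximate every smooth function of $d$ variables, together with its derivatives up to order $m$, to arbitrary accuracy. This number has exact order $d^m$ for fixed $m\ge2$ and $m^{d-1}$ for fixed $d$. For all $m$ and $d$, our upper and lower bounds agree up to a logarithmic factor. Two further results follow: 1) for fixed $d$, elementary activation functions need order $m^d$ neurons, and this many suffice; 2) the size needed to fit arbitrary finite sets of derivative data is determined up to absolute constants.

## 1 Introduction

Loss functions containing derivatives of a network are standard in Sobolev training [6] and in neural solvers for partial differential equations [15]. They call for architectures that approximate a target together with its derivatives. For function values alone, the network need not grow with the accuracy: with a suitable activation, a fixed number of neurons approximates every continuous function [13, 18, 21]. Cheng, Wang and Wang [5] determined the optimal number in the uniform norm. Li, Yang and Zhang [12] recently proved that a fixed size also suffices in Sobolev norms. This leaves two questions: 1) How many neurons are needed to approximate derivatives up to order $m$ in $d$ variables? 2) Do elementary activations need more neurons than arbitrary ones?

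Throughout, $m,d\ge1$, $\Omega=(0,1)^d$, and
$$M=\binom{m+d}{d},\qquad H=\binom{m+d-1}{m}$$
count the partial derivatives of order at most $m$ and exactly $m$.

**Definition 1 (neuron count).** For a family $\mathcal G$ of activations, $\mathcal N_{\mathcal G}(m,d)$ is the least $N$ such that every $f\in C^\infty(\overline\Omega)$ is a limit in $W^{m,\infty}(\Omega)$ of $\mathcal G$-networks with $N$ neurons. Skip connections and arbitrary real weights are allowed.

**Definition 2 (derivative dimension).** A function $g:\mathbb R\to\mathbb R$ is *admissible* if it is $C^m$ outside a closed countable set $Z_g$. For a family $\mathcal G$ of admissible functions, $r_m(\mathcal G)$ is the least dimension of a semialgebraic subset of $\mathbb R^m$ containing all vectors
$$\big(g'(t),\dots,g^{(m)}(t)\big),\qquad g\in\mathcal G,\ t\notin Z_g .$$
In particular, $r_m(\mathcal G)\le m$.

Our approach comes from the work of Yang, Yang and Xiang [20] on the VC-dimension of network derivatives. Their key observation is that the factors produced by the chain rule all depend on the same pre-activations. Once the state of each neuron is fixed, the derivative is a single polynomial in the weights. For ReLU, that state is one bit. For a general activation, it is a point in a set of dimension $r_m(\mathcal G)$, so we count dimensions where [20] counts sign patterns. Our upper bounds start from the complementary construction in [20]: Taylor coefficients are stored in locally constant functions, and a partition of unity hides the regions where they change.

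The first part of the paper's argument is a lower bound.

**Theorem 1.** *Let $\mathcal G$ be a family of admissible functions. If $N\,r_m(\mathcal G)<M-1$, then some polynomial is not a limit of $\mathcal G$-networks with $N$ neurons, even in $W^{m,1}(\Omega)$. In particular, $\mathcal N_{\mathcal G}(m,d)\ge(M-1)/m$.*

Counting derivatives against parameters goes back to Hilbert and Ostrowski [14], and is applied to exact representation by networks in [7, 16]. At a single point, the roughly $N^2/2$ weights enter the count. We remove them by using many points at once.

The second and harder part is a nearly matching construction. Let $\mathcal E$ consist of $\sin t$, $e^t$, $1/(1+t^2)$ and the explicit smooth staircase defined in Section 2.

**Theorem 2.** *There are a function $\sigma\in C^\infty(\mathbb R)$ and an absolute constant $C$ such that, for all $m,d\ge1$,*
$$\mathcal N_{\{\sigma\}}(m,d)\le C\,(H+d\log 2d),\qquad \mathcal N_{\mathcal E}(m,d)\le C\,(mH+d\log 2d).$$

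To our knowledge, the optimal order of the neuron count was not previously known in either $m$ or $d$. In summary:

- The optimal count is $\Theta_m(d^m)$ for fixed $m\ge2$ and $\Theta_d(m^{d-1})$ for fixed $d$. The latter order is attained with two hidden layers.
- For fixed $d$, elementary activations lose exactly a factor of order $m$.
- Fitting arbitrary finite derivative data takes $\Theta(M/m)$ neurons with $\sigma$ and $\Theta(M)$ neurons with $\mathcal E$.

## 2 Preliminaries

### 2.1 Neural networks

We use the following notation.

**1.** Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript says otherwise.

**2.** $\mathcal P_n$ is the space of polynomials of degree at most $n$ on $\mathbb R^d$, and $M_n=\dim\mathcal P_n=\binom{n+d}{d}$. Thus $M=M_m$ and
$$H=\frac{d}{m+d}\,M=\frac dm\,M_{m-1}.\tag{1}$$

**3.** A $\mathcal G$-network with $N$ neurons computes
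$$q_j=a_j\cdot x+\sum_{l<j}w_{jl}z_l+b_j\quad(1\le j\le N+1),\qquad z_j=g_j(q_j)\quad(1\le j\le N),$$
where $g_j\in\mathcal G$. Its output is $\phi=q_{N+1}$.

**4.** Let $h(t)=0$ for $t\le2/5$, let $h(t)=1$ for $t\ge3/5$, and in between let
$$h(t)=\frac1{1+Y(t)},\qquad Y(t)=\exp\Big(\frac1{t-2/5}-\frac1{3/5-t}\Big).$$
The staircase $s(t)=\lfloor t\rfloor+h(t-\lfloor t\rfloor)$ is smooth and nondecreasing. It equals the integer $n$ when $|t-n|\le2/5$. We put $\mathcal E=\{\sin t,\ e^t,\ 1/(1+t^2),\ s(t)\}$.

**5.** Following the device of [13], list the univariate rational polynomials as $p_1,p_2,\dots$, and fix $\sigma\in C^\infty(\mathbb R)$ with $\sigma(t+3k)=p_k(t)$ for $|t|\le1$.

### 2.2 Sobolev spaces

Two functions in $W^{m,1}(\Omega)$ that agree on a measurable set have the same derivatives up to order $m$ almost everywhere on that set. This follows by iterating [9, Lemma 7.7].

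Our constructions converge in $C^m(\overline\Omega)$. By density they therefore apply to all targets in $C^m(\overline\Omega)$, and to all targets in $W^{m,p}(\Omega)$ in its own norm when $p<\infty$.

**Definition 3 (cost).** Let $\mathcal G\subset C^\infty(\mathbb R)$. A tuple of smooth functions on $\overline\Omega$ has *cost* at most $N$ if it is a $C^m$ limit of tuples of affine combinations of the inputs and neurons of $\mathcal G$-networks with $N$ neurons.

**Lemma 1.** *Let $\mathcal G$ be $\mathcal E$ or $C^\infty(\mathbb R)$. Adjoining an affine combination of the inputs and the entries of a tuple adds no cost. Adjoining $g(a)$ with $g\in\mathcal G$, a product $ab$, or the reciprocal of a positive entry adds at most $1$, $2$ or $3$, respectively. Moreover, a tuple of cost at most $N$ for $C^\infty(\mathbb R)$ has cost at most $N$ for $\{\sigma\}$.*

*Proof.* Composition with a smooth function is continuous in $C^m$, and cost bounds pass to $C^m$ limits. Now use $4ab=(a+b)^2-(a-b)^2$ and
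$$a^2=\lim_{\varepsilon\to0}\frac{2(1-\cos\varepsilon a)}{\varepsilon^2},\qquad \frac1a=a\lim_{\lambda\to\infty}\frac{\lambda^2}{1+(\lambda a)^2}.$$
For the last claim, replace the neurons one at a time. If $|q|<R$, approximate $g(Rt)$ in $C^m([-1,1])$ by the $p_k$. Then $g(q)$ is a limit of functions $\sigma(q/R+3k)$. ∎

## 3 Nearly Optimal Approximation by Networks of Fixed Size in Sobolev Norms

### 3.1 Approximation in the $W^{m,\infty}$ norm (Theorem 2)

The partition of unity in [20] uses $2^d$ grids and keeps a Taylor polynomial on each, which takes $2^dM$ coefficient tables. We reduce this in five parts. The complete proofs are in Section 7.

**(i) Overlapping grids.** Define
$$e_j(t)=2s\Big(\frac{t-j}2\Big)+j\quad(j=0,1),\qquad y_1(t)=\frac{1-\cos\pi s(t)}2,\qquad y_0=1-y_1 .$$
Each point of $\operatorname{supp}y_j$ lies within $3/5$ of an integer congruent to $j$ modulo $2$, and $e_j$ equals that integer within distance $4/5$ of it. Hence
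$$e_j\text{ is a locally constant integer near }\operatorname{supp}y_j,\qquad |e_j(t)-t|\le\tfrac35\ \text{ on }\operatorname{supp}y_j.\tag{2}$$

As in Kolmogorov's construction [11], we use only $O(d)$ grids. Fix a resolution $K\in\mathbb N_+$, and put $\xi=Kx$ and $G=3d$. For $1\le i\le d$ and $1\le c\le G$, set
$$u_i=(G+1)\,y_1(\xi_i),\qquad \Lambda(t)=\prod_{i=1}^d\big(t-s(u_i)\big)^2,\qquad \chi_c=\frac{\Lambda(c)}{\sum_{c'=1}^G\Lambda(c')}.$$
Let $L_c$ be the polynomial of degree at most $G+2$ with $L_c(n)=\mathbf 1[n\ge c]$ for $n=-1,\dots,G+1$. Put
$$b_{ci}=\sum_{j=0}^1y_j\big(u_i-\tfrac12\big)\,L_c\Big(e_j\big(u_i-\tfrac12\big)\Big),\qquad v_{ci}=e_0(\xi_i)+b_{ci}\big(e_1(\xi_i)-e_0(\xi_i)\big).$$
Write $b_c=(b_{ci})_i$ and $v_c=(v_{ci})_i$. The *address* of a vector $v$ is $A(v)=\sum_i(K+1)^{i-1}v_i$. The map $A$ is injective on $\{0,\dots,K\}^d$.

**Proposition 1.**

(a) *The $\chi_c$ form a smooth partition of unity, and $|u_i-c|\ge2/5$ for all $i$ on $\operatorname{supp}\chi_c$.*

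(b) *Near $\operatorname{supp}\chi_c$, we have $b_{ci}=\mathbf 1[u_i>c]$. There $v_c$ is locally constant, lies in $\{0,\dots,K\}^d$, and satisfies $\|v_c-\xi\|_\infty\le3/5$.*

(c) *The functions $e_j(\xi_i)$, $u_i$, $\chi_c$, $A(v_c)$ and $F_i:=\sum_c\chi_cb_{ci}$, together with the coefficients of $\Lambda$, have total cost $O(d\log 2d)$ for $\mathcal E$.*

The network never computes the $3d^2$ functions $b_{ci}$ individually. All costs below are in addition to the cost in (c).

**(ii) Tables of polynomials.** One neuron with an arbitrary activation can hold about $n$ coefficients of a polynomial of degree $n$.

**Proposition 2.** *Suppose that smooth functions $\chi$ and $A$ are available, and that $A$ is integer-valued on $\operatorname{supp}\chi$. Let $P_k\in\mathcal P_n$ for $k\in\mathbb Z$. Then $\chi(x)P_{A(x)}(x)$, extended by zero, has additional cost $O(M_n)$ for $\mathcal E$ and $O(M_n/(n+1))$ for $C^\infty(\mathbb R)$.*

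When $m\ge d$, we can now afford a Taylor polynomial of degree $m$ on each grid. When $m<d$, we can afford only degree $m-1$. Parts (iii) and (iv) supply the missing terms.

**(iii) Sharing the top coefficients between grids.** Say that a function $\psi$ depending on $K$ has *order $k$* on a set if
$$|\partial^\gamma\psi|\le C K^{|\gamma|-k}\qquad(|\gamma|\le m)$$
there, with $C$ independent of $K$. Orders add under multiplication. Fixed smooth periodic functions of $\xi$ have order $0$.

**Proposition 3.** *For $a_1,\dots,a_d\in C^\infty(\overline\Omega)$, there are $\tilde a_1,\dots,\tilde a_d$ of total additional cost $O(d)$ for $\mathcal E$ such that each $\tilde a_l-a_l$ has order $1$.*

Storing all $d$ functions on every grid would take $3d^2$ tables. Instead, each grid stores one symbol of a Reed–Solomon codeword, and $\Lambda$ cancels the symbols of the grids that are changing cells.

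**(iv) Moments of the partition of unity.**

**Proposition 4.** *The functions $B_\alpha=\sum_c\chi_c(\xi-v_c)^\alpha$, $|\alpha|\le m$, have total additional cost $O(M)$ for $\mathcal E$.*

**(v) Assembly.** Let $T_n(z;\cdot)$ be the Taylor polynomial of $f$ of degree $n$ at $z$, and let $a_\alpha=\partial^\alpha f/\alpha!$. We take
$$\phi_K=\begin{cases}\displaystyle\sum_c\chi_c\,T_m(v_c/K;x),&m\ge d,\\[2mm]\displaystyle\sum_c\chi_c\,T_{m-1}(v_c/K;x)+K^{-m}\sum_{|\alpha|=m}\tilde a_\alpha B_\alpha,&m<d.\end{cases}\tag{3}$$
Then $\phi_K\to f$ in $C^m$, while the bound on its cost does not depend on $K$.

### 3.2 Approximation with two hidden layers

Smooth approximate versions of Kolmogorov's two-layer formula are known for function values [13, 19]. The next result controls derivatives as well and uses no skip connections.

**Theorem 3.** *Networks with activation $\sigma$ and two hidden layers, of widths $2d(m+2)$ and $4^dH$, are dense in $C^m(\overline\Omega)$. Each neuron of the first layer may be taken to depend on one coordinate.*

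For $d\ge2$, it is classical that one hidden layer of fixed width is not enough; see [5].

### 3.3 Optimality of Theorems 2 and 3 via the derivative dimension (Theorem 1)

The derivative vectors of $\sin t$, $e^t$ and $1/(1+t^2)$ lie on algebraic curves. The derivatives of $h$ on $(2/5,3/5)$ are rational functions of $(t,Y)$. Hence $r_m(\mathcal E)\le2$ for every $m$. Theorems 1 and 2 now give the following.

**Corollary 1.** *The neuron counts have the orders below. The middle column holds both for $\{\sigma\}$ and for the family of all admissible functions.*

| Regime | Arbitrary activations | $\mathcal E$ |
|---|---|---|
| $m\ge2$ fixed, $d\to\infty$ | $\Theta_m(d^m)$ | $\Theta_m(d^m)$ |
| $d$ fixed, $m\to\infty$ | $\Theta_d(m^{d-1})$ | $\Theta_d(m^d)$ |
| $m=1$ | between $d$ and $O(d\log2d)$ | between $d$ and $O(d\log2d)$ |

*For all $m,d$, the upper and lower bounds differ by a factor $O(\log M)$.*

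*Proof.* The lower bounds are $(M-1)/m$ and $(M-1)/\min\{m,2\}$. For $m\ge2$ we have $H\ge d^2/2$, so the term $d\log2d$ in Theorem 2 is absorbed. By (1),
$$\frac{mH}{M}=\frac{md}{m+d}\le\min\{m,d\}\le\log_2M .$$
For $m=1$ we have $H=M-1=d$. ∎

The lower bound of order $m^d$ holds for every family whose derivative dimension is bounded in $m$. This covers activations pieced together from finitely many elementary formulas, also with periodic repetition, since the derivatives of such a formula generate a field of finite transcendence degree.

## 4 Fitting Derivative Data with Networks of Fixed Size

Given distinct points $x_1,\dots,x_n\in\Omega$ and real labels $Y_{k,\alpha}$, Sobolev training minimizes
$$\mathcal R(\phi)=\frac1n\sum_{k=1}^n\sum_{|\alpha|\le m}\big|\partial^\alpha\phi(x_k)-Y_{k,\alpha}\big|^2 .$$
Let $\mathcal I_{\mathcal G}(m,d)$ be the least $N$ such that, for every finite data set, the infimum of $\mathcal R$ over $\mathcal G$-networks with $N$ neurons is zero. No overlapping grids are needed here, and the logarithmic gap disappears.

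**Theorem 4.** *Uniformly in $m,d\ge1$, we have $\mathcal I_{\{\sigma\}}(m,d)=\Theta(M/m)$ and $\mathcal I_{\mathcal E}(m,d)=\Theta(M)$. No family of smooth activations improves on the order $M/m$.*

## 5 Proofs of Theorems 1 and 4

Write $J\phi=(\partial^\alpha\phi)_{1\le|\alpha|\le m}\in\mathbb R^{M-1}$. Let $w\in\mathbb R^W$ collect the weights $a_j$ and $w_{jl}$, where $W=(N+1)d+N(N+1)/2$.

**Lemma 2.** *There is a polynomial map $\Pi$, depending only on $N,m,d$, such that every network with $N$ neurons and $C^m$ activations satisfies*
$$J\phi(x)=\Pi\big(w,\eta_1(x),\dots,\eta_N(x)\big),\qquad \eta_j=\big(g_j'(q_j),\dots,g_j^{(m)}(q_j)\big).$$

*Proof.* By Faà di Bruno's formula, $Jz_j$ is a fixed polynomial map of $\eta_j$ and $Jq_j$. Also, $Jq_j$ is a fixed polynomial map of $w$ and $Jz_1,\dots,Jz_{j-1}$. The claim follows by induction on $j$. ∎

We use three facts about semialgebraic sets [2, §2.8]. Dimensions add under products. Polynomial maps do not increase dimension. A set of less than full dimension lies in the zero set of a nonzero polynomial.

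*Proof of Theorem 1.* Let $V\subset\mathbb R^m$ be a set as in Definition 2, of dimension $r=r_m(\mathcal G)$, with the origin added. Put $n=W+1$ and consider
$$\Big\{\big(\Pi(w,\eta^1),\dots,\Pi(w,\eta^n)\big):\ w\in\mathbb R^W,\ \eta^1,\dots,\eta^n\in V^N\Big\}\subset\mathbb R^{n(M-1)} .$$
Since $Nr\le M-2$, this set has dimension at most $W+n(M-2)=n(M-1)-1$. Hence a nonzero polynomial $Q$ vanishes on it.

Let $\phi\in W^{m,1}(\Omega)$ be the output of a $\mathcal G$-network with $N$ neurons. For each $j$, cover $\mathbb R$ by the points of $Z_{g_j}$ and by countably many compact intervals disjoint from $Z_{g_j}$. On each interval, $g_j$ and its first $m$ derivatives agree with those of a function in $C^m(\mathbb R)$. At each point of $Z_{g_j}$, it agrees with a constant function.

Split $\Omega$ according to which of these pieces contain $q_1(x),\dots,q_N(x)$. This gives countably many Borel sets. On each, $\phi$ agrees with a network that has the same weights and $C^m$ activations, and whose vectors $\eta_j$ lie in $V$ on that set. By Section 2.2 and Lemma 2, $J\phi(x)\in\Pi(w,V^N)$ almost everywhere. Therefore
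$$Q\big(J\phi(x_1),\dots,J\phi(x_n)\big)=0\tag{4}$$
whenever $x_1,\dots,x_n$ lie in a certain set of full measure.

Suppose that such networks converge in $W^{m,1}$ to a smooth function $f$. Along a subsequence their derivatives converge almost everywhere. So $f$ satisfies (4) almost everywhere, and then everywhere by continuity. However, Hermite interpolation provides a polynomial whose derivatives at $n$ distinct points form a vector at which $Q\ne0$. This polynomial is not such a limit. ∎

*Proof of Theorem 4.* Suppose that the activations are smooth and $Nr_m(\mathcal G)<M-1$. Then (4) holds at all points, so data at which $Q\neq0$ cannot be fitted. This gives the lower bounds.

For the upper bounds, choose $a\in\mathbb R^d$ so that the numbers $a\cdot x_k$ are distinct. By Dirichlet's theorem, there are arbitrarily large $\lambda$ for which every $\lambda a\cdot x_k$ is at distance less than $1/5$ from an integer. For large $\lambda$ these integers are distinct. Put
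$$A=s(\lambda a\cdot x),\qquad \chi=y_0(2\lambda a\cdot x).$$
Then $A$ is integer-valued on $\operatorname{supp}\chi$. Near each $x_k$, we have $\chi=1$, and $A$ is constant with a value that identifies $k$. Apply Proposition 2 to the polynomials of degree at most $m$ with the prescribed derivatives, and then Lemma 1. ∎

## 6 Conclusions and Discussions

Approximating derivatives requires many neurons, however the admissible activation is designed. For example, second derivatives in $d$ variables need order $d^2$ neurons, and this many suffice at every accuracy. Sobolev norms also separate activations that are all universal for function values: for fixed $d$, elementary ones need a factor of order $m$ more neurons than the best smooth one.

We have not closed the logarithmic gap for $m=1$, or for $m$ and $d$ growing together. The results concern size only. The constructions use very large and very precise weights, and we make no claim that training finds them.

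## 7 Supplementary Material

### 7.1 Proof of Theorem 2

#### 7.1.1 Two algebraic lemmas

The first lemma is classical [3]. We recall its proof.

**Lemma 3.** *If linear combinations are free, each of the following can be computed with $O(n\log2n)$ multiplications:*

(a) *the coefficients of $\prod_{i\le n}(t-t_i)$, from the $t_i$;*

(b) *the sums $\sum_{i\le n}w_it_i^l$ for $0\le l<n$, from the $w_i$ and $t_i$;*

(c) *the values $\sum_{l<n}c_lt_i^l$ for $1\le i\le n$, from the $c_l$ and $t_i$.*

*Proof.* By evaluation and interpolation, two polynomials of degree at most $k$ can be multiplied with $2k+1$ multiplications. A balanced binary tree then gives (a).

The same tree gives the numerator and denominator of $\sum_iw_i/(1-t_it)$. The denominator $D$ has constant term $1$. Newton's iteration $R\mapsto R(2-DR)$, with doubling precision, inverts it modulo $t^n$ using $O(n)$ multiplications. One more polynomial product gives (b).

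The values in (c) are the derivatives of $\sum_lc_l\sum_iw_it_i^l$ with respect to the $w_i$. By the Baur–Strassen theorem [1], computing all first derivatives of a polynomial increases the number of multiplications by at most a factor of three. ∎

The second lemma writes a polynomial as a sum of binary forms, a type of decomposition studied in [4].

**Lemma 4.** *There are $S\le2M_n/(n+1)$ pairs $(\ell_j,\ell_j')$ of affine functions, positive on $\overline\Omega$, such that the products $\ell_j^{\,a}\ell_j'^{\,n-a}$, for $1\le j\le S$ and $0\le a\le n$, span $\mathcal P_n$.*

*Proof.* The cases $n=0$ and $d=1$ are immediate. For $d=2$, take the $n+1$ pairs $(1+x_1+jx_2,\,1)$ and use the Vandermonde determinant.

For $d\ge3$, take $S=\lceil M_n/(n+1)\rceil$. The theorem of Hartshorne and Hirschowitz [10] states that $S$ general lines in $\mathbb{CP}^d$ impose $\min\{S(n+1),M_n\}$ independent conditions on forms of degree $n$. Thus no nonzero form of degree $n$ vanishes on all of them.

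Identify $\mathbb C^{d+1}$ with the complex affine functions, and let $\ell_j,\ell_j'$ span the $j$th line. Suppose that a linear functional $\Psi$ on $\mathcal P_n\otimes\mathbb C$ annihilates all the products. Then the form $\ell\mapsto\Psi(\ell^n)$ vanishes on the lines, so it is zero. Since $n$th powers span $\mathcal P_n\otimes\mathbb C$, we get $\Psi=0$.

Spanning is therefore a nonempty Zariski-open condition on the pairs. The real pairs that are positive on $\overline\Omega$ form a nonempty open subset of the real parameter space. This subset is Zariski dense, so it contains a spanning choice. ∎

#### 7.1.2 Proofs of Propositions 1–4

*Proof of Proposition 1.* (a) We have $\Lambda\ge0$, and $\Lambda$ has at most $d<G$ distinct roots. So the denominator of $\chi_c$ is positive. If $|u_i-c|\le2/5$ for some $i$, then $s(u_i)=c$ and $\Lambda(c)=0$.

(b) Work on the set where $|u_i-c|>1/5$ for all $i$, which is a neighborhood of $\operatorname{supp}\chi_c$. Consider a term of $b_{ci}$ with nonzero weight. By (2), $n=e_j(u_i-\frac12)$ is an integer with
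$$u_i-1.1\le n\le u_i+0.1 .$$
Since $0\le u_i\le G+1$, we have $-1\le n\le G+1$. If $u_i>c+1/5$, then $n\ge c$. If $u_i<c-1/5$, then $n\le c-1$. The two weights sum to one, so $b_{ci}=\mathbf 1[u_i>c]$.

If $u_i>c$, then $y_1(\xi_i)>0$ and $v_{ci}=e_1(\xi_i)$. If $u_i<c$, then $y_0(\xi_i)>0$ and $v_{ci}=e_0(\xi_i)$. The remaining claims follow from (2) and $0\le\xi_i\le K$.

(c) The functions $e_j(\xi_i)$, $u_i$, $s(u_i)$,
$$t_{ij}=e_j\big(u_i-\tfrac12\big),\qquad \omega_{ij}=y_j\big(u_i-\tfrac12\big)$$
cost $O(d)$ in total. Lemma 3(a) gives the coefficients of $\Lambda$. The values $\Lambda(c)$ are linear in these, so the $\chi_c$ cost a further $O(d)$.

With $w_i=(K+1)^{i-1}(e_1(\xi_i)-e_0(\xi_i))$, we have
$$A(v_c)=\sum_i(K+1)^{i-1}e_0(\xi_i)+\sum_{i,j}w_i\omega_{ij}L_c(t_{ij}).$$
The last sum is a fixed linear combination of the sums $\sum_{i,j}w_i\omega_{ij}t_{ij}^{\,l}$ with $l\le G+2$. Hence Lemma 3(b) gives all the addresses.

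Finally, $F_i=\sum_j\omega_{ij}\Phi(t_{ij})$, where the coefficients of $\Phi=\sum_c\chi_cL_c$ are linear in the $\chi_c$. Lemma 3(c) gives all the $F_i$. ∎

*Proof of Proposition 2.* The function $A$ takes finitely many values $k$ on $\operatorname{supp}\chi$, on disjoint compact sets. So each $\chi\,\mathbf 1[A=k]$ is smooth.

For $\mathcal E$ we use irrational winding, as in [18, 21]. Let $T(k)$ be real numbers, and let $B>\max_k|T(k)|$. The numbers $e^k$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, we can choose $w$ so that the values $B\sin(we^k)$ are simultaneously as close as we wish to the $T(k)$. Since
$$\chi\cdot B\sin(we^A)=\sum_kB\sin(we^k)\,\chi\,\mathbf 1[A=k],$$
these functions converge in $C^m$ to $\chi\,T(A)$, which therefore costs $O(1)$. Do this for each of the $M_n$ coefficients and multiply by the corresponding monomial. All the monomials together require at most $M_n$ products.

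For $C^\infty(\mathbb R)$, Lemma 4 gives univariate polynomials $\pi_{j,k}$ with
$$P_k=\sum_{j\le S}\ell_j'^{\,n}\,\pi_{j,k}(\ell_j/\ell_j').$$
Choose $R$ with $0<\ell_j/\ell_j'<R$ on $\overline\Omega$. Choose smooth functions $g_j$ with $g_j(2Rk+t)=\pi_{j,k}(t)$ for $0\le t\le R$ and all relevant $k$. Then
$$\chi P_A=\chi\sum_{j\le S}\ell_j'^{\,n}\,g_j\big(2RA+\ell_j/\ell_j'\big).$$
Each summand costs $O(1)$, since $t\mapsto t^n$ is an allowed activation. ∎

*Proof of Proposition 3.* We pack the $d$ functions into one polynomial, as in packed secret sharing [8]. For $z\in\overline\Omega$, let $P_z(t)$ be the polynomial of degree less than $d$ with $P_z(-l)=a_l(z)$ for $1\le l\le d$. Let $\lambda_{lc}$ be the Lagrange weights such that
$$Q(-l)=\sum_{c=1}^G\lambda_{lc}Q(c)\qquad\text{whenever }\deg Q<G .$$
Since $s(u_i)\ge0$, we have $\Lambda(-l)\ge1$. Define
$$\tilde a_l=\frac1{\Lambda(-l)}\sum_{c=1}^G\lambda_{lc}\,\Lambda(c)\,P_{v_c/K}(c).$$
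Each of the $3d$ functions $\Lambda(c)P_{v_c/K}(c)$ costs $O(1)$ by Proposition 2 with $n=0$. The sums are free, and the divisions cost $O(d)$.

The polynomial $\Lambda P_x$ has degree at most $3d-1<G$. Therefore
$$\tilde a_l(x)-a_l(x)=\sum_c\frac{\lambda_{lc}\Lambda(c)}{\Lambda(-l)}\Big(P_{v_c/K}(c)-P_x(c)\Big).$$
The first factor in each term is a smooth periodic function of $\xi$, so it has order $0$. By Proposition 1(b), the second factor has order $1$ near the support of the first. ∎

*Proof of Proposition 4.* We first compute $\mu_\beta=\sum_c\chi_cb_c^\beta$ for $|\beta|\le m$. We have $\mu_0=1$. For $\beta\ne0$, put $I=\{i:\beta_i>0\}$ and
$$\mu_\beta^\lambda=\frac{\sum_{i\in I}e^{-\lambda u_i}F_i}{\sum_{i\in I}e^{-\lambda u_i}}.$$
Once the $2d$ functions $e^{-\lambda u_i}$ and $e^{-\lambda u_i}F_i$ are available, each $\mu_\beta^\lambda$ needs one division. The total cost is $O(M)$.

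We claim that $\mu_\beta^\lambda\to\mu_\beta$ in $C^m$ as $\lambda\to\infty$ with $K$ fixed. Write
$$\mu_\beta^\lambda-\mu_\beta=\sum_{i\in I}\theta_i\,(F_i-\mu_\beta),\qquad \theta_i=\frac{e^{-\lambda u_i}}{\sum_{j\in I}e^{-\lambda u_j}} .$$
By Proposition 1(b),
$$F_i-\mu_\beta=\sum_c\chi_c\,\mathbf 1\Big[\min_{j\in I}u_j<c<u_i\Big].$$
On the support of this smooth function, Proposition 1(a) gives $u_i-\min_{j\in I}u_j\ge4/5$. Hence $\theta_i\le e^{-4\lambda/5}$ there. Repeated differentiation gives $|\partial^\gamma\theta_i|\le C\lambda^{|\gamma|}\theta_i$ for $\lambda\ge1$, with $C$ independent of $\lambda$. This proves the claim, so the $\mu_\beta$ cost $O(M)$.

We pass from $\mu_\beta$ to $B_\alpha$ by the scaling device of [17]. Since $|s(t)-t|<1$, the function $r_i=\xi_i-e_0(\xi_i)+2$ is positive. Put $\kappa_i=(e_0(\xi_i)-e_1(\xi_i))/r_i$. Then $\xi_i-v_{ci}+2=r_i(1+\kappa_ib_{ci})$, and so
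$$\sum_c\chi_c\prod_i(\xi_i-v_{ci}+2)^{\gamma_i}=r^\gamma\sum_{\beta\le\gamma}\binom\gamma\beta\kappa^\beta\mu_\beta\qquad(|\gamma|\le m).\tag{5}$$
All the $r^\gamma$, $\kappa^\beta$ and $\kappa^\beta\mu_\beta$ cost $O(M)$. Each right-hand side of (5) then needs one further product. By the binomial theorem, each $B_\alpha$ is a fixed linear combination of the left-hand sides. ∎

#### 7.1.3 Completion of the proof

*Error.* By Taylor's theorem and Proposition 1(b), $f-T_m(v_c/K;\cdot)$ has order $m+1$ near $\operatorname{supp}\chi_c$. The $\chi_c$ have order $0$ and sum to one. Hence $f-\sum_c\chi_cT_m(v_c/K;\cdot)$ has order $m+1$. This settles the case $m\ge d$.

For $m<d$, split the $H$ functions $a_\alpha$ with $|\alpha|=m$ into $\lceil H/d\rceil$ groups of at most $d$, and apply Proposition 3 to each group. Then
$$\phi_K-\sum_c\chi_cT_m(v_c/K;\cdot)=K^{-m}\sum_{|\alpha|=m}\sum_c\chi_c\,(\xi-v_c)^\alpha\big(\tilde a_\alpha-a_\alpha(v_c/K)\big).$$
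The factor $\chi_c(\xi-v_c)^\alpha$ has order $0$, and the last factor has order $1$ near $\operatorname{supp}\chi_c$. So this difference also has order $m+1$.

In both cases $\|f-\phi_K\|_{C^m}\le C/K$, with $C$ independent of $K$.

*Cost.* Proposition 1 costs $O(d\log2d)$.

If $m\ge d$, the $3d$ tables in (3) cost $O(dM/m)$ for $C^\infty(\mathbb R)$ and $O(dM)$ for $\mathcal E$. By (1), $dM\le2mH$.

If $m<d$, the tables cost $O(dM_{m-1}/m)=O(H)$ and $O(dM_{m-1})=O(mH)$, respectively. The $\tilde a_\alpha$ cost $O(H)$, because $H\ge d$. The $B_\alpha$ cost $O(M)=O(H)$, because $M\le2H$ by (1). The final products cost $2H$.

The totals are $O(H+d\log2d)$ and $O(mH+d\log2d)$, independently of $K$ and $f$. Let $K\to\infty$, and use Lemma 1 to pass from $C^\infty(\mathbb R)$ to $\{\sigma\}$. ∎

### 7.2 Proof of Theorem 3

It suffices to treat smooth $f$. We use a smooth version of the tensor-product partition of unity of [20]. For $\nu\in\{0,1\}^d$, put
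$$\chi_\nu=\prod_iy_{\nu_i}(\xi_i),\qquad v_\nu=\big(e_{\nu_i}(\xi_i)\big)_{i\le d}.$$
By (2) and the error estimate in Section 7.1.3, $\sum_\nu\chi_\nu T_m(v_\nu/K;\cdot)\to f$ in $C^m$ as $K\to\infty$.

Fix $K$. For $v\in\{0,\dots,K\}^d$, write
$$T_m(v/K;x)=\sum_\beta\pi_{\beta,v}(x_1)\,x_2^{\beta_2}\cdots x_d^{\beta_d},$$
where $\beta=(\beta_2,\dots,\beta_d)$ runs over the $H$ multi-indices with $|\beta|\le m$. Choose smooth functions $g_\beta$ with $g_\beta^{(d)}(2A(v)+t)=\pi_{\beta,v}(t)$ for $0\le t\le1$.

The approximant is then a sum of $2^dH$ terms $g_\beta^{(d)}(q)\,h_1\cdots h_d$, where
$$q=2A(v_\nu)+x_1,\qquad h_1=y_{\nu_1}(\xi_1),\qquad h_i=y_{\nu_i}(\xi_i)\,x_i^{\beta_i}\quad(i\ge2).$$
Each term is the $C^m$ limit, as $\varepsilon\to0$, of
$$\varepsilon^{-d}\sum_{I\subset\{1,\dots,d\}}(-1)^{d-|I|}\,g_\beta\Big(q+\varepsilon\sum_{i\in I}h_i\Big)=h_1\cdots h_d\int_{[0,1]^d}g_\beta^{(d)}\Big(q+\varepsilon\sum_i\tau_ih_i\Big)\,d\tau .$$
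This uses $4^dH$ neurons in the second layer. Their arguments are linear combinations of the functions $e_j(\xi_i)$, $x_1$ and $h_i$. Each of these depends on one coordinate, and there are
$$2d+3+2(d-1)(m+1)\le2d(m+2)$$
of them. Replacing every activation by $\sigma$, as in Lemma 1, preserves the architecture. ∎
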